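# General Covering Integer Programs Round as Well as Set Cover on Their Level Sets, up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

A covering integer program minimizes $c^Tx$ over the nonnegative integer vectors with $Ax\ge b$ and $x\le d$. All data are nonnegative, and $A$ has $m$ rows. Kolliopoulos and Young showed that the $O(\log m)$ guarantee for Set Cover survives general coefficients, general requirements and the *multiplicity constraints* $x\le d$. That result compares two worst cases. We make the comparison one matrix at a time.

The *level sets* of $A$ are the sets $\{j: A_{ij}\ge t\}$ for $t>0$. Let $\sigma$ be the largest integrality gap of a weighted Set Cover instance whose constraints are level sets of $A$, restricted to any subset of the variables. Always $\sigma\le 1+\ln m$, and $\sigma$ is constant for many classes of matrices. We prove two results.

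(i) The knapsack-cover relaxation has integrality gap $O(\sigma)$ for all $b$, $c$ and integral $d$. A randomized polynomial-time algorithm attains this bound in expectation and meets every constraint. Up to a constant factor, the bound is optimal for every $(0,1)$ matrix. For general matrices it is optimal among bounds that depend only on the level sets.

(ii) Suppose every requirement exceeds the coefficients in its row by a factor $\mathrm{poly}(\sigma/\varepsilon)$. Then an integral cover with $x\le\lceil(1+\varepsilon)d\rceil$ can be found at expected cost $1+\varepsilon$ times the standard LP optimum. The required factor does not otherwise depend on the size of $A$.

## 1. Introduction

We ask how much of the integrality gap of a covering integer program is already present in the Set Cover instances it contains. We start with the two relaxations of interest. All programs are assumed feasible, and $N=\{1,\dots,n\}$.

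**Definition 1.1** *A* covering integer program (CIP) *$\mathcal P=(A,b,c,d)$ is the problem $\min\{c^Tx: Ax\ge b,\ x\le d,\ x\in Z_+^n\}$, where $A$ is $m\times n$ and all data are nonnegative. It is a $(0,1)$-CIP if $A$ is a $(0,1)$ matrix and $b,d$ are integral.*

*The* standard relaxation *drops integrality and replaces $A$ by $A'$, where $A'_{ij}=\min\{A_{ij},b_i\}$. The* width *$W$ is the smallest ratio $b_i/A'_{ij}$ with $A'_{ij}>0$. The* dilation *$\alpha$ is the largest number of nonzeros in a column of $A$.*

**Definition 1.2** *Let $d$ be integral. For $F\subseteq N$ put $b_i(F)=\max\{0,\,b_i-\sum_{j\in F}A_{ij}d_j\}$. The relaxation* LP-KC *minimizes $c^Tx$ subject to $0\le x\le d$ and the knapsack-cover inequalities*
$$\sum_{j\notin F}\min\{A_{ij},b_i(F)\}\,x_j\ \ge\ b_i(F)\qquad\text{for all } i \text{ and } F.$$

Our benchmark is the following parameter. We write $x(R)$ for $\sum_{j\in R}x_j$.

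**Definition 1.3** *Let $\mathcal H$ be a family of subsets of $N$, called* edges. *Its* hereditary gap *$\sigma(\mathcal H)$ is the least $\sigma\ge1$ with the following property. For all $x,c\in R_+^n$, some set $S\subseteq\operatorname{supp}(x)$ with $c(S)\le\sigma\,c^Tx$ meets every edge $R$ with $x(R)\ge1$.*

*For a matrix $A$, we write $\sigma(A)$ for the hereditary gap of its level sets $R_{i,t}=\{j:A_{ij}\ge t\}$, $t>0$.*

Equivalently, $\sigma(\mathcal H)$ is the worst integrality gap of weighted Set Cover over all submatrices of the incidence matrix of $\mathcal H$. The definition involves only $(0,1)$ coefficients and unit requirements, so multiplicities play no role in it.

The level sets of one row are nested. For a given $x$, at most one of them per row therefore needs attention, and the greedy bound [9] gives $\sigma(A)\le1+\ln\alpha$. Often $\sigma(A)$ is much smaller. It equals $1$ for balanced matrices [11], and it is $O(1)$ when the level sets are cut from a planar point set by disks [5].

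**Background.** Dobson [10] gave a greedy algorithm for CIPs whose ratio depends on the magnitude of the coefficients. Carr, Fleischer, Leung and Phillips [3] introduced LP-KC, because multiplicity constraints can make the gap of the standard relaxation unbounded. Kolliopoulos and Young [12] proved that LP-KC has gap $O(\log\alpha)$. They also obtained cost $O_\varepsilon(1+\log(\alpha)/W)$ times the standard optimum with $x\le\lceil(1+\varepsilon)d\rceil$. Chen, Harris and Srinivasan [8] and Chekuri and Quanrud [7] sharpened these bounds, reaching $\ln\alpha+O(\ln\ln\alpha)$ for LP-KC.

Structured matrices allow better guarantees. Chekuri, Clarkson and Har-Peled [6] extended results on unweighted geometric Set Cover to general requirements. Bansal and Pruhs [2] did the same for the weighted results of Varadarajan [18] and of Chan, Grant, Könemann and Sharpe [5]. These extensions use the structure behind the Set Cover bound, such as low union complexity or low shallow-cell complexity. A small integrality gap does not supply that structure. For example, the edges of a complete bipartite graph have hereditary gap $1$, although there are quadratically many of them.

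For general coefficients, Chakrabarty, Grant and Könemann [4] and Bansal and Batra [1] gave reductions to $(0,1)$-CIPs. Their reductions take as a hypothesis a bound for general requirements under multiplicity constraints. This leaves a basic question.

**Question 1:** Does a small hereditary Set Cover gap, with no further assumption, imply an equally small gap under general requirements and multiplicity constraints?

Randomized rounding loses only a factor $1+\varepsilon$ once the width is large compared with $\log\alpha$. This threshold grows with the instance, even in classes where Set Cover has no gap at all.

**Question 2:** If the hereditary Set Cover gap is bounded, does the rounding loss tend to $1$ as the width grows, uniformly in the size of the instance?

**Our results.** The answer to both questions is yes.

For Question 1, we show that every $x\ge0$ can be rounded to an integral $z$ with
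$$\lfloor x\rfloor\le z\le\lceil x\rceil,\qquad z(R)\ge\lfloor x(R)\rfloor\quad\text{for every }R\in\mathcal H,$$
at expected cost $O(\sigma(\mathcal H))\,c^Tx$ (Theorem 2.1). It follows that LP-KC has gap $O(\sigma(A))$ for every nonnegative matrix (Theorem 4.1). This contains the $O(\log\alpha)$ bound of [12]. The algorithm only samples and solves linear programs. It needs neither the value of $\sigma(A)$ nor a rounding procedure for Set Cover.

For each $(0,1)$ matrix the bound is tight up to a constant factor. For a general matrix it is tight for some matrix with the same level sets (Proposition 4.1).

For Question 2, we obtain expected cost $1+\varepsilon$ times the standard optimum, with $x\le\lceil(1+\varepsilon)d\rceil$, when $W\ge C\sigma^4\varepsilon^{-6}\ln(2\sigma/\varepsilon)$ for an absolute constant $C$ (Theorem 4.2). This gives a dichotomy for every class of $(0,1)$ matrices closed under submatrices. Without multiplicity constraints, the worst-case gap is either infinite at every width or tends to $1$ (Corollary 4.2).

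Our constants are large. Also, the width threshold is not linear in $\sigma$, so we do not recover the bound $O(1+\log(\alpha)/W)$ at intermediate widths.

The proofs have three steps.

1. The edges that a random sample misses lie mostly in a small exceptional set. This is a weighted form of sample compression [13]. The closest earlier argument is due to Pálvölgyi [15], who bounds the weighted transversal gap under a hereditary coloring hypothesis. He samples each cost class separately, controls the error for all labelings of the sample at once, and applies the hypothesis to the sample. Lemma 2.2 follows that plan, using a potential function.
2. By thinning the sample we treat all sizes of requirement at once. A variance bound makes the losses over the different sizes summable.
3. A small hereditary gap forces a local structure: each variable has a distribution over edges, and every heavy part of an edge overlaps an edge drawn from one of its variables' distributions with non-negligible probability. The proof uses planting and a second moment, in the spirit of [14].

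Bounding the probability of each variable separately is the quasi-uniform viewpoint of [18].

**Preliminaries.** For $p\in[0,1]^n$, a *$p$-sample* is a random set that contains each $j$ independently with probability $p_j$. The indicator vector of $S$ is $\mathbf 1_S$. Statements about running time assume rational data and an explicit list of edges. A matrix has at most $mn$ nonempty level sets.

We assume $\emptyset\in\mathcal H$, which does not change the hereditary gap. Choosing $S=\{j:x_j\ge1/n\}$ shows that $\sigma(\mathcal H)\le n$. Besides the minimax theorem we use the following bound.

**Theorem 1.1** [16] *If a set family shatters no set of more than $r$ points, then it has at most $(s+1)^r$ distinct traces on any set of $s$ points.*

## 2. The Sampling Argument

Let $x\in[0,1)^n$. We seek a cheap set $S$ with $|S\cap R|\ge\lfloor x(R)\rfloor$ for all edges $R$. Each round of the algorithm buys a sample. It then discards as much fractional cost as it can, subject to a limit on the mass that each edge may lose. The limit grows with the number of sampled points in the edge.

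The algorithm has a parameter $\sigma\ge1$. Throughout Sections 2 and 3 we put
$$h=2^{15}\sigma .$$

ALGORITHM FLOOR_ROUND $(\mathcal H,c,x,\sigma)$

STEP 0: Set $S_0:=\{j:x_j\ge1/4\}$. Obtain $x^1$ from $x$ by zeroing the coordinates in $S_0$.

STEP 1: For $t=1,\dots,\tau$, where $\tau=\lceil\log_2 2n\rceil$, do the following. Set $K_t:=2^{t+5}h$ and $p^t_j:=\min\{1,K_tx^t_j\}$. Draw a $p^t$-sample $U_t$. Let $x^{t+1}$ be a basic solution $v$ that minimizes $c^Tv$ subject to
$$0\le v\le x^t,\qquad v=0\text{ on }U_t,\qquad (x^t-v)(R\setminus U_t)\le2^{-t-1}\bigl(1+|R\cap U_t|\bigr)\quad(R\in\mathcal H).$$

STEP 2: Return $S:=S_0\cup U_1\cup\dots\cup U_\tau$.

The linear program in Step 1 is feasible, since we may take $v=x^t$ outside $U_t$.

**Lemma 2.1** *For every $\sigma\ge1$ and every outcome of the samples, $S\subseteq\operatorname{supp}(x)$, and $|S\cap R|>x(R)-1$ for all $R\in\mathcal H$.*

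*Proof.* The first claim is immediate. Fix $R$, and let $s$ be the number of its points in $\bigcup_tU_t$. This union is disjoint from $S_0$. We have
$$x^1(R)=\sum_t(x^t-x^{t+1})(R\cap U_t)+\sum_t(x^t-x^{t+1})(R\setminus U_t)+x^{\tau+1}(R).$$
The first sum is at most $s/4$, since all coordinates of $x^1$ are below $1/4$. The second sum is at most $(1+s)/2$.

If $x^{\tau+1}_j>0$, then $j\notin U_\tau$, and hence $x^\tau_j<1/K_\tau$. So the last term is at most $n/K_\tau\le1/4$. Altogether $x^1(R)<s+1$, and
$$x(R)\le|S_0\cap R|+x^1(R)<|S\cap R|+1.\qquad∎$$

For the cost analysis, assume $\sigma\ge\sigma(\mathcal H)$. We first consider the edges that a sample misses entirely. In the next lemma, $\rho_j$ is the fraction of variable $j$ that is declared exceptional.

**Lemma 2.2** *Let $U$ be a $p$-sample. There is a map $U\mapsto\rho(U)\in[0,1]^n$ such that*

*(a) $\sum_{j\in R}p_j(1-\rho_j(U))\le h$ for every edge $R$ disjoint from $U$;*

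*(b) $E[\rho_j(U)]\le2^{-9}$ for every $j$.*

*Proof.* Coordinates with $p_j=0$ receive $\rho_j=0$ and can be discarded. Fix positive costs, numbered so that $c_1\ge\dots\ge c_n$. For $T\subseteq N$ and $w\in R^n$ define
$$\Psi(T,w)=\min\Bigl\{\sum_jc_j(w_j-u_j)_+\ :\ u\ge0,\ \ u(R)\le h\text{ for all edges }R\text{ disjoint from }T\Bigr\}.$$
This function is nonincreasing in $T$. As a function of $w_j$ it is convex, with slopes in $[0,c_j]$. We will show that
$$E[\Psi(U,p)]\le2^{-9}\,c^Tp.\tag{1}$$

To see that (1) suffices, take an optimal $u$ for $\Psi(U,p)$ and put $\rho_j(U)=(p_j-u_j)_+/p_j$. This map satisfies (a), and
$$\sum_jc_jp_j\,E[\rho_j(U)]\le2^{-9}\sum_jc_jp_j.$$
The maps satisfying (a) form a compact convex set, and the weights $c_jp_j$ are arbitrary positive numbers. By continuity and the minimax theorem, a single map satisfies (a) and (b).

To prove (1), we replace $p$ by twice the indicator vector of the sample, one coordinate at a time. Let $\xi=\mathbf 1_U$ and
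$$w^j=(2\xi_1,\dots,2\xi_j,\,p_{j+1},\dots,p_n).$$
Write $U_{\le j}$ and $U_{>j}$ for the corresponding parts of $U$. For $S\subseteq U_{\le j}$ and $t>0$ put
$$\Phi_j(S)=\Psi(S\cup U_{>j},w^j)+16\,c(S),\qquad \Sigma_j(t)=\sum_{S\subseteq U_{\le j}}e^{-\Phi_j(S)/t},\qquad G_j(t)=-t\ln\Sigma_j(t).$$
Then $G_0(t)=\Psi(U,p)$ and $G_n(t)\le\min_S\Phi_n(S)$. Also $G_j(t)$ is nonincreasing in $t$, because $\Sigma_j(t)^t$ is the $\ell_{1/t}$ (quasi-)norm of a fixed vector. We claim that
$$E[G_j(2c_j)]\ \ge\ E[G_{j-1}(2c_j)]-2e^{-8}c_jp_j.\tag{2}$$

Set $t=2c_j$, and condition on all $\xi_k$ with $k\ne j$. For $S\subseteq U_{\le j-1}$ let
$$\phi_S(s)=\bigl(\Psi(S\cup U_{>j},w)+16\,c(S)\bigr)/t,$$
where $w$ is $w^{j-1}$ with its $j$-th coordinate replaced by $s$. The function $\phi_S$ does not depend on $\xi_j$. It is convex, with slopes in $[0,1/2]$.

Since $\Psi$ is nonincreasing in its first argument, $\Sigma_{j-1}(t)\ge\sum_Se^{-\phi_S(p_j)}$. The terms of $\Sigma_j(t)$ whose sets omit $j$ add up to $\sum_Se^{-\phi_S(2\xi_j)}$. The other terms occur only when $\xi_j=1$. In that case $w^j\ge w^{j-1}$, so $\Phi_j(S\cup\{j\})\ge\Phi_{j-1}(S)+16c_j$. Therefore
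$$\frac{\Sigma_j(t)}{\Sigma_{j-1}(t)}\ \le\ \frac{\sum_Se^{-\phi_S(2\xi_j)}}{\sum_Se^{-\phi_S(p_j)}}+e^{-8}\xi_j.\tag{3}$$

Let $\beta\in[0,1/2]$ be a subgradient of $\phi_S$ at $p_j$. On this interval $1-e^{-2\beta}\ge\beta$, so
$$E\bigl[e^{\phi_S(p_j)-\phi_S(2\xi_j)}\bigr]\le e^{\beta p_j}\bigl(1-p_j(1-e^{-2\beta})\bigr)\le1.$$
Thus the right side of (3) has expectation at most $1+e^{-8}p_j$. Jensen's inequality gives (2).

Because $c_j\le c_{j-1}$, we have $G_{j-1}(2c_j)\ge G_{j-1}(2c_{j-1})$. The inequalities (2) therefore chain together and give
$$E[\Psi(U,p)]\le E\Bigl[\min_{S\subseteq U}\bigl(\Psi(S,2\xi)+16\,c(S)\bigr)\Bigr]+2e^{-8}c^Tp.$$

Now apply Definition 1.3 to the vector $2\xi/h$. It gives a set $S\subseteq U$ with $c(S)\le2\sigma c(U)/h$ that meets every edge with $2\xi(R)\ge h$. The choice $u=2\xi$ shows that $\Psi(S,2\xi)=0$. Finally $32\sigma/h+2e^{-8}\le2^{-9}$, which proves (1). ∎

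An edge with $s$ sampled points is likely to be missed after the sample is thinned at a rate of about $1/s$. A separate use of Lemma 2.2 at each rate would cost a constant per rate. A variance bound avoids this loss.

**Lemma 2.3** *Let $U$ be a $p$-sample. There is a set $Y=Y(U)$ such that $\Pr[j\in Y]\le1/8$ for every $j$, and*
$$p(R\setminus Y)\le16h\,(1+|R\cap U|)\qquad\text{for every }R\in\mathcal H.$$

*Proof.* We may again assume $p>0$. For $\theta\in\{1/2,1/4,1/8,\dots\}$, let $U^\theta$ keep each point of $U$ independently with probability $\theta$. Then $U^\theta$ is a $\theta p$-sample. Let $\rho^\theta$ be its map from Lemma 2.2, and put
$$\bar\rho^{\,\theta}_j(U)=E[\rho^\theta_j(U^\theta)\mid U].$$

Every function $f$ of $U^\theta$ satisfies
$$\operatorname{Var}\bigl(E[f\mid U]\bigr)\le\theta\operatorname{Var}(f).\tag{4}$$
To see this, expand $f$ in the orthonormal basis
$$\chi_J=\prod_{k\in J}\frac{\mathbf 1[k\in U^\theta]-\theta p_k}{\sqrt{\theta p_k(1-\theta p_k)}},\qquad J\subseteq N.$$
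Conditioning on $U$ replaces each numerator by $\theta(\mathbf 1[k\in U]-p_k)$. The resulting functions are still orthogonal. Their squared norms are $\prod_{k\in J}\theta(1-p_k)/(1-\theta p_k)\le\theta^{|J|}$, which proves (4).

It follows that $\bar\rho^{\,\theta}_j$ has mean at most $2^{-9}$ and variance at most $2^{-9}\theta$. By Chebyshev's inequality,
$$\Pr[\bar\rho^{\,\theta}_j\ge1/4]\le64\cdot2^{-9}\theta=\theta/8.$$
Let $Y$ consist of the $j$ for which $\bar\rho^{\,\theta}_j\ge1/4$ for some $\theta$. Summing over $\theta$ gives $\Pr[j\in Y]\le1/8$.

Now fix $U$ and an edge $R$, and let $s=|R\cap U|$. Choose $\theta$ with $\frac1{4(s+1)}<\theta\le\frac1{2(s+1)}$. Let $I$ indicate the event $R\cap U^\theta=\emptyset$. Then $E[I\mid U]\ge1-\theta s\ge1/2$. For $j\notin Y$ this gives
$$E\bigl[I\,(1-\rho_j^\theta(U^\theta))\mid U\bigr]\ge1/4.$$
Multiply the inequality of Lemma 2.2(a) by $I$ and take conditional expectations. The result is $\theta\,p(R\setminus Y)/4\le h$, and the lemma follows. ∎

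**Theorem 2.1** *There are an absolute constant $C_0\ge1$ and a randomized polynomial-time algorithm with the following guarantee. Given $\mathcal H$ and $x,c\in R_+^n$, it always returns an integral $z$ with*
$$\lfloor x\rfloor\le z\le\lceil x\rceil,\qquad z(R)\ge\lfloor x(R)\rfloor\quad(R\in\mathcal H),$$
*and $E[c^Tz]\le C_0\,\sigma(\mathcal H)\,c^Tx$.*

*Proof.* Keep the integer part of $x$, so that we may assume $x\in[0,1)^n$. Run FLOOR_ROUND with $\sigma=1,2,4,\dots,2^{\lceil\log_2n\rceil}$, and take the indicator vector of the cheapest output. Lemma 2.1 gives the constraints on $z$.

Consider the run with $\sigma(\mathcal H)\le\sigma<2\sigma(\mathcal H)$, and condition on $x^t$. Let $Y$ be the set that Lemma 2.3 assigns to $U_t$. Let $v$ equal $x^t$ on $Y\setminus U_t$ and zero elsewhere. Every $j\notin U_t$ has $p^t_j=K_tx^t_j$, so
$$(x^t-v)(R\setminus U_t)\le p^t(R\setminus Y)/K_t\le2^{-t-1}(1+|R\cap U_t|).$$
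Hence $v$ is feasible in Step 1, and $E[c^Tx^{t+1}\mid x^t]\le c^Tx^t/8$. Consequently
$$E[c(S)]\le4\,c^Tx+\sum_{t\ge1}2^{t+5}h\,8^{1-t}\,c^Tx\le(4+86h)\,c^Tx.$$

The constraint matrices in Step 1 have entries $0,\pm1$. Each round therefore adds only polynomially many bits to the common denominator of $x^t$, and the running time is polynomial. ∎

## 3. Large covering requirements

We now allow each edge to lose a little mass, and we reduce the cost factor to $1+\varepsilon$. In this section $\sigma=\sigma(\mathcal H)$. The algorithm takes $x\in[0,1)^n$, $\varepsilon\in(0,1]$ and a permitted additive loss $B\ge1$.

ALGORITHM WIDE_ROUND $(\mathcal H,c,x,\varepsilon,B)$

STEP 1: Draw an $x$-sample $U$.

STEP 2: Find $v$ minimizing $c^Tv$ subject to
$$0\le v\le x,\qquad v=0\text{ on }U,\qquad |R\cap U|+v(R)\ge(1-\varepsilon)x(R)-(B-1)\quad(R\in\mathcal H).$$

STEP 3: Round $v$ to $z'$ by Theorem 2.1, and return $z:=\mathbf 1_U+z'$.

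The task is to show that $v$ is cheap. A variable may lie in arbitrarily many edges, so we cannot take a union bound over the edges through it. The next lemma provides a substitute.

**Lemma 3.1** *Let $q\in[0,1/2]^n$ and $L>0$. Call $(R,Q)$ a* pair *if $R\in\mathcal H$, $Q\subseteq R$, $q(R)\le L$ and $q(Q)\ge4h$. There are probability distributions $\nu_j$, $j\in N$, on the edges of $q$-mass at most $L$, with the following property. Every pair $(R,Q)$ has a point $j\in Q$ with*
$$\Pr_{R'\sim\nu_j}\bigl[q(Q\cap R')\ge1/40\bigr]\ \ge\ e^{-4L}.$$

*Proof.* Assume that pairs exist. Call $R'$ *near* $Q$ if $q(Q\cap R')\ge1/40$, and *far* otherwise. It suffices to show that for every distribution $\mu$ on pairs there are distributions $\nu_j$ with
$$E_{(R,Q)\sim\mu}\Bigl[\sum_{j\in Q}q_j\Pr_{R'\sim\nu_j}[R'\text{ is near }Q]\Bigr]\ge(4e)^{-L}.\tag{5}$$
Indeed, the minimax theorem then gives a single family $(\nu_j)$ for which the sum is at least $(4e)^{-L}$ for every pair. The lemma follows because $q(Q)\le L\le e^L$ and $4e^2\le e^4$.

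Fix $\mu$, and put $\bar q=E_\mu[q(Q)]\ge4h$. Let $\mu_j$ be $\mu$ conditioned on $j\in Q$, and let $\nu_j$ be the law of $R$ under $\mu_j$. If the condition has probability zero, choose $\nu_j$ arbitrarily.

*The planted experiment.* Draw $(R,Q,j)$, with $j\in Q$, with probability $\mu(R,Q)\,q_j/\bar q$. Given $j$, the pair has law $\mu_j$. Next draw a set $Z$. It contains $j$, contains no point of $R\setminus Q$, and contains every other point $k$ independently with probability $q_k$. Finally, let $U$ be a uniformly random subset of $Z\setminus Q$. Unless stated otherwise, probabilities refer to this experiment.

Let $\pi$ be the probability that an edge drawn from $\nu_j$ is near $Q$. The left side of (5) equals $\bar q\,\pi$.

For each $Z$, let $\rho^Z$ be the map of Lemma 2.2 for $p=\frac12\mathbf 1_Z$. The edge $R$ is disjoint from $U$, and $R\cap Z=Q\cap Z$. Hence
$$\sum_{k\in Q\cap Z}\bigl(1-\rho^Z_k(U)\bigr)\le2h.$$
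Consider the same experiment without a distinguished point, starting from $(R,Q)\sim\mu$. The probability of $(R,Q,j,Z,U)$ in the planted experiment is $\mathbf 1[j\in Q\cap Z]/\bar q$ times the probability of $(R,Q,Z,U)$ in that one. Therefore
$$E[1-\rho^Z_j(U)]\le2h/\bar q\le1/2.\tag{6}$$

*Likelihood ratios.* Given $j$, define a *null* experiment. The set $Z$ contains $j$, and contains every other $k$ independently with probability $q_k$. The set $U$ is a uniformly random subset of $Z$.

For a pair $(R',Q')$ with $j\in Q'$ put
$$\ell=\prod_{k\in R'\setminus Q'}\frac{\mathbf 1[k\notin Z]}{1-q_k},\qquad \kappa=\prod_{k\in Q'\cap Z}2\cdot\mathbf 1[k\notin U].$$
Let $g=E'[\ell]$ and $f=E'[\ell\kappa]$, where $E'$ averages over $(R',Q')\sim\mu_j$. Given $j$, the function $g$ is the density of the planted law of $Z$ with respect to the null law. Likewise $f$ is the density of the planted law of $(Z,U)$. In particular,
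$$\Pr[g\le1/20]\le1/20.\tag{7}$$

Lemma 2.2(b) holds for each $Z$ separately, and $g$ does not depend on $U$. Hence
$$E\bigl[\rho_j^Z(U)\,\mathbf 1[f\le128g]\bigr]\le128\,E_{\rm null}\bigl[g\,\rho_j^Z(U)\bigr]\le128\cdot2^{-9}=1/4.$$
Together with (6), this gives
$$\Pr[f>128g]\ge1/4.\tag{8}$$
We now show that far edges alone cannot account for (8).

*Far edges.* Condition on $(R,Q,j)$ and on $Z\setminus Q$. Split $f=f_{\rm near}+f_{\rm far}$ according to whether $R'$ is near $Q$. Write $\ell=\ell_{\rm in}\ell_{\rm out}$, where $\ell_{\rm in}$ collects the factors with $k\in Q$. The conditioning fixes $\ell_{\rm out}$, and therefore also fixes
$$M=E'\bigl[\mathbf 1[R'\text{ is far}]\,\ell_{\rm out}\bigr].$$

For fixed $(R',Q')$, distinct points contribute independent factors to $\ell_{\rm in}\kappa$:

- The factors from $Q\cap(R'\setminus Q')$ and from $Q'\setminus Q$ have mean $1$.
- The factor from $j$ equals $2$.
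- The factor from any other $k\in Q\cap Q'$ has mean $1+q_k$.

So the conditional expectation satisfies
$$E[\ell_{\rm in}\kappa]\le2e^{q(Q\cap Q')}.\tag{9}$$
It follows that $f_{\rm far}$ has conditional mean at most $3M$. By Markov's inequality,
$$\Pr[f_{\rm far}>60M]\le1/20.\tag{10}$$

Next, $\ell_{\rm in}\ge1$ unless $Z$ meets $Q\cap(R'\setminus Q')$. Hence
$$g\ge M-E'\bigl[\mathbf 1[R'\text{ is far}]\,\ell_{\rm out}\,\mathbf 1[Z\text{ meets }Q\cap(R'\setminus Q')]\bigr].$$
For far $R'$, the set $Q\cap(R'\setminus Q')$ omits $j$ and has $q$-mass below $1/40$. The subtracted term thus has conditional mean at most $M/40$, and
$$\Pr[g<M/2]\le1/20.\tag{11}$$

*Near edges.* Remove the conditioning. By (7), (8), (10) and (11), the inequalities
$$f>128g,\qquad f_{\rm far}\le120g,\qquad g>1/20$$
hold together with probability at least $1/10$. They imply $f_{\rm near}>2/5$, so $E[f_{\rm near}]\ge1/25$.

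On the other hand, $q_k\le1/2$ gives $1/(1-q_k)\le4^{q_k}$, so $\ell_{\rm out}\le4^L$. With (9) this yields $E[f_{\rm near}]\le2(4e)^L\pi$. Hence $\pi\ge(4e)^{-L}/50$. Since $\bar q\ge50$, inequality (5) follows. ∎

Inside one fixed edge we can use the symmetrization argument of Vapnik and Chervonenkis [17]. For an integer $k\ge1$, a *$k$-piece* of $R'$ is a set
$$(R'\cap R)\setminus(R_1\cup\dots\cup R_{k-1}),\qquad R,R_1,\dots,R_{k-1}\in\mathcal H.$$

**Lemma 3.2** *Let $U$ be a $p$-sample, let $p(R')\le K$ and $0<\lambda\le1$, and put $D=4\sigma k$. The probability that some $k$-piece $P$ of $R'$ has $|P\cap U|<p(P)-8\lambda K$ is at most $(2D/\lambda^2)^De^{-4\lambda^2K}$.*

*Proof.* Suppose $\mathcal H$ shatters a nonempty set $Z$. Apply Definition 1.3 to $x=(2/|Z|)\mathbf 1_Z$ with unit costs. The resulting $S\subseteq Z$ has at most $2\sigma$ points. Some edge has trace $Z\setminus S$ and so misses $S$, which forces $|Z\setminus S|<|Z|/2$. Thus $|Z|<4\sigma$. By Theorem 1.1, the $k$-pieces have at most $(s+1)^D$ traces on any $s$ points.

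Let $U'$ be an independent $p$-sample, and let $s$ be the size of $R'\cap(U\triangle U')$. Given this set, its points lie in $U$ or in $U'$ according to independent fair coins. Jensen's inequality and a sum over the traces give
$$E\Bigl[\max_Pe^{\lambda(p(P)-|P\cap U|)}\Bigr]\le E\Bigl[\max_Pe^{\lambda(|P\cap U'|-|P\cap U|)}\Bigr]\le E\bigl[(s+1)^De^{\lambda^2s/2}\bigr].$$

The inequality $\ln u\le u-1$, at $u=\lambda^2(s+1)/(2D)$, yields $(s+1)^D\le(2D/\lambda^2)^De^{\lambda^2s/2}$. Also, $s$ is a sum of independent indicators with $E[s]\le2K$, so $E[e^{\lambda^2s}]\le e^{4\lambda^2K}$. Markov's inequality completes the proof. ∎

We combine the two lemmas by cutting an arbitrary edge into a bounded number of well-sampled pieces.

**Lemma 3.3** *Let $U$ be a $p$-sample and $0<\varepsilon\le1$. There are a number $K_0=O(\sigma^4\varepsilon^{-5}\ln(2\sigma/\varepsilon))$ and a set $Y=Y(U)$ such that $\Pr[j\in Y]\le\varepsilon/(C_0\sigma)$ for all $j$, and*
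$$|R\cap U|+p\bigl((R\cap Y)\setminus U\bigr)\ge(1-\varepsilon)\,p(R)$$
*for every edge $R$ with $p(R)>K_0$.*

*Proof.* Set
$$L=16h/\varepsilon,\qquad k=\lceil40L\rceil,\qquad\lambda=\varepsilon/(32k),\qquad D=4\sigma k,$$
$$K_0=\lambda^{-2}\bigl(4L+D\ln(2D/\lambda^2)+\ln(C_0\sigma/\varepsilon)\bigr).$$
Since $\lambda^{-2}=O(\sigma^2/\varepsilon^4)$ and $D=O(\sigma^2/\varepsilon)$, the number $K_0$ has the stated order.

For each $K\in\{2K_0,4K_0,8K_0,\dots\}$, apply Lemma 3.1 to $q=(L/K)\,p$. This is allowed because $K_0\ge L$. We obtain distributions $\nu_j^K$ on the edges of $p$-mass at most $K$. They do not depend on $U$.

Call such an edge *$K$-bad* if the event of Lemma 3.2 occurs for it. Put $j$ in $Y$ if, for some $K$, the $K$-bad edges have $\nu_j^K$-measure at least $e^{-4L}$. By Lemma 3.2 and Markov's inequality,
$$\Pr[j\in Y]\le e^{4L}(2D/\lambda^2)^D\sum_Ke^{-4\lambda^2K}\le e^{4L}(2D/\lambda^2)^De^{-\lambda^2K_0}=\frac{\varepsilon}{C_0\sigma}.$$

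Fix $U$ and an edge $R$ with $p(R)>K_0$. Choose $K$ with $K/2<p(R)\le K$. We select edges $R_1,R_2,\dots$ one after another. Before step $t$, let
$$Q=R\setminus(Y\cup R_1\cup\dots\cup R_{t-1}).$$
Stop if $p(Q)<\varepsilon K/4$.

Otherwise $q(Q)\ge4h$, so $(R,Q)$ is a pair. Lemma 3.1 gives a point $j\in Q$ for which the edges near $Q$ have $\nu^K_j$-measure at least $e^{-4L}$. As $j\notin Y$, one of these edges is not $K$-bad. Take it as $R_t$. It satisfies $p(Q\cap R_t)\ge K/(40L)$, so the process makes at most $k$ steps.

The sets $(R_t\cap R)\setminus(R_1\cup\dots\cup R_{t-1})$ are disjoint. Each is a $k$-piece of an edge that is not $K$-bad. Their union $P$ therefore satisfies
$$|P\cap U|\ge p(P)-8\lambda Kk=p(P)-\varepsilon K/4.$$
Each point $j\in(R\setminus P)\cap Y$ contributes at least $p_j$ to the left side of the claimed inequality, whether or not it lies in $U$. The remaining points of $R$ have mass below $\varepsilon K/4$. The left side is thus at least $p(R)-\varepsilon K/2\ge(1-\varepsilon)p(R)$. ∎

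**Theorem 3.1** *There are an absolute constant $C_1$ and a randomized polynomial-time algorithm with the following guarantee. Given $\mathcal H$, $x,c\in R_+^n$, $0<\varepsilon\le1$ and $B\ge1$, it always returns an integral $z$ with*
$$\lfloor x\rfloor\le z\le\lceil x\rceil,\qquad z(R)\ge(1-\varepsilon)x(R)-B\quad(R\in\mathcal H).$$
*If $B\ge C_1\sigma^4\varepsilon^{-5}\ln(2\sigma/\varepsilon)$, where $\sigma=\sigma(\mathcal H)$, then $E[c^Tz]\le(1+\varepsilon)\,c^Tx$.*

*Proof.* Keep the integer part of $x$, so that we may assume $x\in[0,1)^n$, and run WIDE_ROUND. Step 2 is feasible, since we may take $v=x$ outside $U$. The vector $z'$ is $(0,1)$-valued, vanishes on $U$, and has $z'(R)>v(R)-1$. This gives the constraints on $z$.

Choose $C_1$ so that the hypothesis implies $B-1\ge K_0$. By Lemma 3.3, the restriction of $x$ to $Y\setminus U$ is then feasible in Step 2. Hence $E[c^Tv]\le\varepsilon\,c^Tx/(C_0\sigma)$, and Theorem 2.1 gives $E[c^Tz']\le\varepsilon\,c^Tx$. The sample has expected cost $c^Tx$. ∎

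## 4. Approximations with respect to the two relaxations

We pass from edges to general rows by integrating over the level sets. This step is essentially the reduction of [4, 1]. For every $r>0$,
$$\sum_j\min\{A_{ij},r\}\,x_j=\int_0^rx(R_{i,t})\,dt.$$
So if $z(R)\ge\theta\,x(R)-B$ for all level sets $R$ of $A$, then
$$\sum_j\min\{A_{ij},r\}\,z_j\ \ge\ \theta\sum_j\min\{A_{ij},r\}\,x_j-Br.\tag{12}$$

To solve LP-KC we use a result of Carr et al. [3], in the form given in [12, Theorem 4.1]. In polynomial time one can find $\bar x$ with $0\le\bar x\le d$ that costs at most the LP-KC optimum and satisfies the knapsack-cover inequalities for the single set $F=\{j:\bar x_j\ge d_j/2\}$.

**Theorem 4.1** *Let $(A,b,c,d)$ be a CIP with integral $d$. A randomized polynomial-time algorithm returns an integral $z\ge0$ with $Az\ge b$ and $z\le d$, whose expected cost is $O(\sigma(A))$ times the LP-KC optimum. In particular, LP-KC has integrality gap $O(\sigma(A))$.*

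*Proof.* Take $\bar x$ and $F$ as above. As in [12], set $z_j=d_j$ for $j\in F$, at cost at most $2c^T\bar x$. Obtain the other coordinates by applying Theorem 2.1 to the level sets of $A$ and the restriction of $2\bar x$ to $N\setminus F$. These coordinates satisfy $z_j\le\lceil2\bar x_j\rceil\le d_j$.

Suppose $r=b_i(F)>0$. Inequality (12) with $\theta=B=1$ gives $\sum_{j\notin F}A_{ij}z_j\ge2r-r=r$. So every row is covered. The expected cost is at most $(2+2C_0\sigma(A))\,c^T\bar x$. ∎

Up to a constant factor, no better bound can be read off the level sets.

**Proposition 4.1** *For every nonnegative $A$ there is a matrix $\tilde A$ with the same level sets such that the supremum, over $b,c,d$, of the integrality gap of LP-KC for $\tilde A$ is at least $\sigma(A)$. If $A$ is a $(0,1)$ matrix, then $\tilde A=A$.*

*Proof.* In each row, replace the $k$-th smallest distinct positive value by $(n+1)^{k-1}$. This defines $\tilde A$.

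Let $x,c\ge0$. Set $d_j=1$ on the support of $x$ and $d_j=0$ elsewhere. In row $i$, let $R_i$ be the smallest level set with $x(R_i)\ge1$, and let $b_i$ be the least entry of that row of $\tilde A$ on $R_i$. If no such level set exists, put $b_i=0$.

Consider a row with $b_i>0$. Its entries outside $R_i$ add up to less than $b_i$, so every integral solution meets $R_i$. An integral solution is thus a subset of $\operatorname{supp}(x)$ that meets all level sets of $x$-mass at least $1$.

The vector $\min\{x,\mathbf 1\}$ is feasible for LP-KC. Indeed, if $F$ meets $R_i\cap\operatorname{supp}(x)$, then $b_i(F)=0$. Otherwise $R_i\setminus F$ has mass at least $1$, and all its truncated coefficients equal $b_i(F)$. Hence every upper bound on the gap has the property in Definition 1.3. ∎

We turn to the standard relaxation.

**Theorem 4.2** *Let $(A,b,c,d)$ be a CIP of width $W$ whose standard relaxation has optimum $y_*$. Let $\sigma=\sigma(A)$ and $0<\varepsilon\le1$. A randomized polynomial-time algorithm returns an integral $z\ge0$ with $Az\ge b$ and $z\le\lceil(1+\varepsilon)d\rceil$. Its expected cost is*

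*(a) $O(\sigma/\varepsilon)\,y_*$ in all cases;*

*(b) at most $(1+\varepsilon)\,y_*$ if $W\ge C\sigma^4\varepsilon^{-6}\ln(2\sigma/\varepsilon)$, where $C$ is an absolute constant.*

*Proof.* Let $\bar x$ be an optimal fractional solution. The level sets of $A'$ are level sets of $A$, so (12) applies to $A'$. We construct up to two solutions and return the cheaper.

(a) Put $y=(1+\varepsilon)\bar x$. Form $z^0$ by rounding $y_j$ up if its fractional part is at least $\varepsilon/2$, and down otherwise. Then $z^0\le2y/\varepsilon$. Apply Theorem 2.1 to
$$x=(2/\varepsilon)\,(y-z^0)_+\in[0,1)^n,$$
and call the result $z'$. The sum $z=z^0+z'$ is at most $\lceil y\rceil$ and has expected cost $O(\sigma/\varepsilon)\,y_*$.

If $(A'z^0)_i<b_i$, then $(A'x)_i\ge2b_i$. Inequality (12) with $r=b_i$ and $\theta=B=1$ then gives $(A'z')_i\ge b_i$.

(b) If $\varepsilon W\ge4$, apply Theorem 3.1 to $(1+\varepsilon/2)\bar x$, with accuracy $\varepsilon/10$ and $B=\varepsilon W/4$. All entries in row $i$ of $A'$ are at most $r=b_i/W$. By (12),
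$$(A'z)_i\ge(1-\varepsilon/10)(1+\varepsilon/2)\,b_i-\varepsilon b_i/4\ge b_i.$$
For $C$ large enough, the hypothesis on $W$ implies the condition on $B$ in Theorem 3.1. The expected cost is then at most $(1+\varepsilon/10)(1+\varepsilon/2)\,y_*\le(1+\varepsilon)\,y_*$. ∎

For $(0,1)$-CIPs, neither knapsack-cover inequalities nor a violation of the upper bounds is needed.

**Corollary 4.1** *For every nonzero $(0,1)$ matrix $A$, the worst integrality gap of the standard relaxation over all $(0,1)$-CIPs with matrix $A$ lies between $\sigma(A)$ and $C_0\,\sigma(A)$.*

*Proof.* For the upper bound, apply Theorem 2.1 to an optimal fractional solution. For the lower bound, $(0,1)$ vectors $b$ and $d$ select an arbitrary submatrix. ∎

For example, all $(0,1)$-CIPs with a balanced matrix have constant gap. If the nonzero entries within each column of $A$ are equal, the level sets are the constraints of the priority covering problem of [4]. Theorem 4.1 then shows that the hereditary gap of that problem alone controls LP-KC.

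**Corollary 4.2** *Let $\mathcal A$ be a class of $(0,1)$ matrices closed under submatrices. For a positive integer $W$, let $\gamma(W)$ be the supremum of the integrality gap of*
$$\min\{c^Tx:\ Ax\ge b,\ x\in Z_+^n\}$$
*over $A\in\mathcal A$, $c\ge0$ and integral $b$ with all entries at least $W$. Either $\gamma(W)=\infty$ for every $W$, or $\gamma(W)=1+O(W^{-1/7})$, with a constant that depends on $\mathcal A$.*

*Proof.* Suppose $\gamma(W_0)$ is finite. Multiply a fractional set cover by $W_0$, round it to meet requirements $W_0$, and take the support of the result. This shows that $\sigma(A)\le W_0\,\gamma(W_0)$ for all $A\in\mathcal A$. By Corollary 4.1, $\gamma$ is bounded. For large $W$, Theorem 4.2(b) applies with $\varepsilon=W^{-1/7}$. ∎

## 5. Open questions

Three questions remain.

First, can the cost in Theorem 4.2 be improved to $O_\varepsilon(1+\sigma/W)\,y_*$? That would replace $\log\alpha$ by $\sigma$ in the bicriteria bound of [12] at every width.

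Second, $\sigma(A)$ can overestimate the gap of a particular real matrix, for instance when all its entries are nearly equal. For each fixed real matrix, is the worst gap of LP-KC within a constant factor of the worst gap of the standard relaxation without multiplicity constraints? Corollary 4.1 proves this for $(0,1)$ matrices.

Finally, can the algorithms be derandomized? The potential in Lemma 2.2 has exponentially many terms, so the method of conditional probabilities does not apply directly.
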